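# AABC with finitely many simulated data sets: the optimal rate of convergence to the ABC posterior and the limits of resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate approximate Bayesian computation (AABC) is designed for models that cannot be simulated as often as approximate Bayesian computation (ABC) requires. It simulates $m$ data sets of size $n$ and runs ABC on resamples of them. The convergence theorem of Buzbas and Rosenberg concerns a fixed tolerance and an iterated limit, and it gives no rate. We determine the minimax total variation error for recovering the ABC posterior, up to constants, for every $n$ and $m$ and for arbitrary summary statistics. With $p$ parameters, smoothness $\beta$, and acceptance rate at least $\alpha$, the error is of order
$$\min\{1,\ \sqrt{nr\lambda}\,(nm)^{-\beta/(2\beta+p)}\},\qquad \lambda=\min\{n,\ \log(1/\alpha)/\log r\},$$
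where $r$ measures how much individual observations can raise the acceptance probability. A version of AABC attains this rate, using signed weights when $\beta>2$. The signs cannot be avoided: methods that run ABC on a substitute probability model can converge uniformly if and only if $m/n^{p/(2\min(\beta,2))}\to\infty$. We also show that the original limit statement fails for some summary statistics, and we prove a replacement that is uniform in $n$.

## 1 Introduction

Many mechanistic models can be simulated although their likelihoods cannot be evaluated. ABC performs inference in these models by retaining the parameter values whose simulated data resemble the observations (Tavaré et al., 1997; Beaumont et al., 2002). If simulations are expensive and acceptances are rare, the available budget may produce no posterior sample at all.

Buzbas and Rosenberg (2013) introduced AABC for this situation. A reference table of $m$ data sets is simulated once, and every later simulation is replaced by a resample from the table. The question we study is how large the table has to be.

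### 1.1 The AABC literature

The original sampler applies the Bayesian bootstrap (Rubin, 1981) to the data set whose parameter is nearest to the proposed value. A later version uses weighted resampling from several data sets (Buzbas and Rosenberg, 2015). Everitt (2017) observed that bootstrapping within ABC overstates posterior uncertainty. Levi and Craiu (2022) smoothed acceptance indicators over neighboring parameter values and proved convergence for a fixed inference problem.

Estimators that recombine independent coordinates of different simulations are generalized U-statistics. They have been studied as Monte Carlo tools by Lee et al. (2019), with an application to ABC, and by Kuntz et al. (2022). Prangle et al. (2018) estimated small ABC likelihoods at polylogarithmic cost by manipulating the random inputs of the simulator.

For ordinary ABC, rates in the number of simulations are known at fixed sample size (Barber et al., 2015; Biau et al., 2015), as are large-sample limits (Frazier et al., 2018; Li and Fearnhead, 2018). Frazier et al. (2024) related the simulation budget to the sample size for neural approximations, assuming concentration of the summaries and a learning rate for the network.

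### 1.2 A limitation of the existing theory

The theorem of Buzbas and Rosenberg (2013) asserts that the AABC and ABC posteriors agree when the tolerance is fixed, $n\to\infty$, and then $m\to\infty$. It does not say how $m$ should grow with $n$, or what happens when the tolerance shrinks. It is also incorrect without further conditions on the summaries (Section 4.2). To our knowledge, the later literature gives no matching upper and lower bounds in the sample size, the table size, and the acceptance rate together.

### 1.3 Our contribution

Theorem 1 gives such bounds for the whole posterior distribution. The upper bound uses a single table, and it requires no central limit theorem or dimension restriction for the summaries. The lower bound applies to every simulation-based procedure, including sequential ones.

Theorem 2 concerns the defining feature of AABC, the replacement of the model by a substitute probability model. It gives the necessary and sufficient growth of $m$ for this whole class of methods, and shows that smoothness beyond order two does not lower the requirement. Theorem 3 returns to fixed tolerances and replaces the iterated limit by convergence that is uniform in $n$.

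Recombination and local polynomial weighting (Stone, 1982) are established devices. To analyze them together we adapt the theory of global functions of Keevash et al. (2021) and Keller et al. (2023).

## 2 Review of ABC by rejection

Let $\Theta=[0,1]^p$, with maximum norm $|\cdot|$. The prior $\pi$ has a density bounded between two positive constants. One observation has law $P_\theta$ on a space $\mathcal X$, with density $f_\theta$ relative to a measure $\nu$. A data set $\mathbf x=(x_1,\dots,x_n)$ has law $P_\theta^n$.

An *acceptance rule* is a measurable function $h:\mathcal X^n\to[0,1]$. ABC draws $\theta\sim\pi$ and $\mathbf x\sim P^n_\theta$, and retains $\theta$ with probability $h(\mathbf x)$. The usual rule is
$$h(\mathbf x)=\mathbf 1\{\|\mathbf s(\mathbf x)-\mathbf s_o\|<\epsilon\},\tag{1}$$
where $\mathbf s$ is a summary statistic with observed value $\mathbf s_o$ and $\|\cdot\|$ is the Euclidean norm. Other choices of $h$ cover other kernels and distances. The ABC likelihood, acceptance rate, and posterior are
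$$L(\theta)=\int h\,dP_\theta^n,\qquad Z=\int L\,d\pi,\qquad \Pi(d\theta)=L(\theta)\pi(d\theta)/Z .$$

We write $d_{\rm TV}$ for total variation distance. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$, the bounds on the prior, and the smoothness parameters $\beta,H$ defined below.

## 3 AABC by recombination

### 3.1 Approximations on the parameter and model spaces

**The parameter space.** We approximate $P_\theta$ by a weighted combination of laws at nearby parameter values. For $v\in L^1(\nu)$, let
$$D_\theta(v)=\int\frac{v^2}{f_\theta+|v|}\,d\nu\qquad(0/0=0).$$
For $\beta,H>0$, call the model *$(\beta,H)$-smooth* if for each $\beta'\in(0,\beta]$ and each $\theta$ there is a polynomial $T$ of degree less than $\beta'$, with coefficients in $L^1(\nu)$, such that
$$D_\theta\big(f_t-T(t)\big)+\int(f_t-2f_\theta)_+\,d\nu\le H^2|t-\theta|^{2\beta'}\qquad(t\in\Theta).\tag{2}$$
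Setting $t=\theta$ shows that $T(\theta)=f_\theta$.

For $\beta\le1$, the left side of (2) is at most $6\int(\sqrt{f_t}-\sqrt{f_\theta})^2d\nu$. Hölder continuity in Hellinger distance therefore suffices, and supports may depend on $\theta$. For any $\beta$, the Cauchy–Schwarz inequality gives
$$\textstyle\int|f_t-f_\theta|\,d\nu\le\sqrt3\,H|t-\theta|^{\min(\beta,1)}.\tag{3}$$

The table consists of parameters $\theta_i$ and independently simulated data sets $(x_{i1},\dots,x_{in})\sim P^n_{\theta_i}$, for $i\le m$. Partition $\Theta$ into cubes of side $b$, and put $k=mb^p$ and $\ell=\lceil\beta\rceil-1$. A value $\theta$ gives weights $w_i(\theta)$ to the data sets of its cube and weight zero to the others. We consider two designs.

* *Prior design.* The $\theta_i$ are independent draws from $\pi$. Let $\psi$ be the vector of monomials of degree at most $\ell$, in coordinates that rescale the cube to $[0,1]^p$. Let $G=\sum\psi(\theta_i)\psi(\theta_i)^\top$, summed over the cube. The cube is *usable* if $\frac12EG\preceq G\preceq2EG$, and then $w_i(\theta)=\psi(\theta)^\top G^{-1}\psi(\theta_i)$.
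* *Grid design.* Each cube has a regular grid of $(\ell+1)^p$ nodes that includes its corners, or just its center if $\ell=0$. Each node receives $\lfloor k/(\ell+1)^p\rfloor$ data sets, which share its tensor-product Lagrange interpolation weight equally. The cubes are usable if $k\ge(\ell+1)^p$.

The weights are nonnegative for the prior design when $\beta\le1$, and for the grid design when $\beta\le2$.

**The model space.** We take the $j$th observation of a new data set from the $j$th observations in the table, choosing the source independently for each $j$. On a usable cube, let
$$Q_\theta=\bigotimes_{j=1}^n\Big(\sum_iw_i(\theta)\,\delta_{x_{ij}}\Big),\qquad \hat L(\theta)=\int h\,dQ_\theta .\tag{4}$$
Elsewhere let $\hat L=0$. The AABC posterior $\hat\Pi$ is proportional to $\hat L_+\pi$, and is the prior if this measure vanishes.

The accuracy of (4) depends on how much a few observations can contribute to acceptance. For $S\subseteq\{1,\dots,n\}$, let $L(\theta\mid x_S)$ be the acceptance probability when the observations in $S$ are set to $x_S$ and the others are drawn from $P_\theta$. Define
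$$\gamma_r(\theta)=\sup_{S,\,x_S}r^{-|S|}L(\theta\mid x_S).$$
By (3), this is a supremum of continuous functions, so it is measurable. We say that $h$ has *leverage at most $r$* if $\int\gamma_r\,d\pi\le2Z$.

Every rule has leverage at most $1/Z$, because $\gamma_r\le L+1/r$. Much smaller values are common. For example, if $\mathcal X$ is finite and each point always has probability at least $1/r$, then $\gamma_r=L$ for every rule. Section 4.1 treats general sample spaces.

### 3.2 The posterior distribution obtained by AABC

For $8\le r\le1/\alpha$, let $\mathcal C_n(\alpha,r)$ be the class of pairs consisting of a $(\beta,H)$-smooth model, on any sample space, and a rule with $Z\ge\alpha$ and leverage at most $r$. Put
$$\lambda=\min\Big\{n,\frac{\log(1/\alpha)}{\log r}\Big\},\qquad \mathcal R=\min\Big\{1,\ \sqrt{nr\lambda}\,(nm)^{-\beta/(2\beta+p)}\Big\}.$$

**Theorem 1.** *Let $n,m\ge1$ and $8\le r\le1/\alpha$.*

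*(a) With either design and $1/b=\lceil(nm)^{1/(2\beta+p)}\rceil$,*
$$\sup_{\mathcal C_n(\alpha,r)}E\,d_{\rm TV}(\hat\Pi,\Pi)\le C\mathcal R .$$

*(b) Let $\tilde\Pi$ be the output of any randomized procedure that knows $h$ and simulates at most $nm$ observations, each at a parameter value that may depend on earlier output. Then*
$$\sup_{\mathcal C_n(\alpha,r)}E\,d_{\rm TV}(\tilde\Pi,\Pi)\ge c\mathcal R .$$
*This bound already holds for Bernoulli models and rule (1) with the sample mean.*

Appendices 1 and 2 contain the proof. The rate balances two errors. Using about $k$ data sets per cube produces an error of order $k^{-1/2}$, and borrowing across a distance $b$ produces an error of order $\sqrt n\,b^\beta$. Conditioning on acceptance magnifies both by $\sqrt{r\lambda}$. The best $b$ therefore does not depend on the rule, and one table attains the rate for all summaries, tolerances, and observed data.

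For a sufficiently small target error $\delta$, the necessary and sufficient table size is
$$m\asymp n^{p/(2\beta)}\,(r\lambda/\delta^2)^{1+p/(2\beta)}.\tag{5}$$
The choice $r=1/\alpha$ places no restriction on the rule beyond its acceptance rate, and gives $r\lambda=1/\alpha$. With bounded leverage, $r\lambda$ is at most of order $\log(1/\alpha)$.

For $\beta>2$, the measure (4) is signed. To see whether this is necessary, define a *substitution method* as follows. It simulates $m$ data sets, at parameter values chosen in any way, possibly sequentially. Without using the rule or other knowledge of the model, it returns probability laws $Q_\theta$ on $\mathcal X^n$. Its posterior is the ABC posterior of the model $Q_\theta$. This class contains the original AABC sampler, and it also allows $Q_\theta$ to generate values that are absent from the table.

**Theorem 2.** *Fix $8\le r\le1/\alpha$, and let $n\to\infty$ with $m=m_n$. There are substitution methods whose expected total variation error tends to zero uniformly over $\mathcal C_n(\alpha,r)$ if and only if*
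$$\frac{m}{n^{p/(2\min(\beta,2))}}\to\infty .$$

The proof is in Appendix 3. By Theorem 1, unrestricted procedures need only $m/n^{p/(2\beta)}\to\infty$, so substitution is strictly more expensive when $\beta>2$. The reason is that a substitution method may be unable to do anything but mix the simulated laws. If the model is curved, mixing laws a distance $m^{-1/p}$ apart moves off the model by $m^{-2/p}$. A sample of size $n$ detects this displacement unless $m\gg n^{p/4}$.

These growth conditions concern worst-case rules. At a fixed tolerance, with well-behaved summaries, the table size can be chosen independently of $n$.

**Theorem 3.** *Fix a $(\beta,H)$-smooth model and use rule (1), with $\epsilon$ fixed and $\mathbf s_o\to\mathbf s_\infty$ as $n\to\infty$. Suppose that either*

*(i) $\mathbf s=n^{-1}\sum_j\varphi(x_j)$, with $\sup_\theta\int\|\varphi\|^2dP_\theta<\infty$; or*

*(ii) changing one observation moves $\mathbf s$ by at most $a/n$, for a constant $a$, and $\mathbf s$ converges in probability to a constant under each $P_\theta^n$.*

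*Let $\mu(\theta)$ be the limit of $\mathbf s$, and assume $\pi(\|\mu-\mathbf s_\infty\|=\epsilon)=0<\pi(\|\mu-\mathbf s_\infty\|<\epsilon)$. Use either design with $\ell=0$ and $b=b_m$, where $b_m\to0$ and $mb_m^p\to\infty$. Then*
$$\lim_{m\to\infty}\ \sup_{n:\,Z>0}E\,d_{\rm TV}(\hat\Pi,\Pi)=0 .$$

The proof is in Appendix 4.

### 3.3 The algorithm

When the weights are nonnegative, the following rejection algorithm samples the measure proportional to $\hat L\pi$.

1. Simulate the table once.
2. Draw $\theta^*\sim\pi$, and reject it if its cube is not usable.
3. Draw indices $i_1,\dots,i_n$ independently with probabilities $w_i(\theta^*)$.
4. Retain $\theta^*$ with probability $h(x_{i_11},\dots,x_{i_nn})$, and return to step 2.

With signed weights, (4) is still a finite sum that needs no further simulation from the model, but evaluating it may take time exponential in $n$. For $\beta>2$, Theorem 1 is therefore a statement about the number of simulations only.

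## 4 Applications

### 4.1 Example 1: Summaries with bounded differences and the $K$-allele model

Write $Z(\epsilon)$ for the acceptance rate of rule (1). The next result holds for summaries of any dimension. Its proof is a discrete form of Riesz's rising sun argument.

**Proposition.** *Suppose that changing one observation changes $\|\mathbf s-\mathbf s_o\|$ by at most $a/n$, and that $Z(\epsilon_0)>0$. Then rule (1) has leverage at most $8$ for all $\epsilon\ge\epsilon_0$ outside a set of Lebesgue measure at most $(a/n)\log_4(1/Z(\epsilon_0))$.*

*Proof.* A data set accepted at tolerance $\epsilon$ is still accepted at tolerance $\epsilon+ja/n$ after $j$ observations are redrawn. Hence
$$\int\gamma_8\,d\pi\le\sum_{j\ge0}8^{-j}Z(\epsilon+ja/n).$$
This is at most $2Z(\epsilon)$ unless $Z(\epsilon+ja/n)>4^jZ(\epsilon)$ for some $j\ge1$. Call such a tolerance exceptional.

Consider a progression with step $a/n$ that starts in $[\epsilon_0,\epsilon_0+a/n)$. At its first exceptional point, remove the corresponding block of $j$ consecutive points, and repeat from the next exceptional point. The blocks are disjoint and cover the exceptional points. Across each block, the nondecreasing function $\log_4Z\le0$ rises by more than the number of points removed. The progression thus has at most $\log_4(1/Z(\epsilon_0))$ exceptional points. Integrating over its starting point completes the proof. ∎

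Consider the balancing selection model used by Buzbas and Rosenberg (2013). The allele frequencies at a locus have density proportional to $\exp(-\sigma\sum_i a_i^2)\prod_i a_i^{\mu/K-1}$, with $(\sigma,\mu)\in[0,50]\times[0.1,10]$. This is an exponential family whose natural parameter stays in a compact subset of the interior of its domain.

After rescaling the parameters, the model is smooth of every order $\beta$. Indeed, near $\theta$, the map $t\mapsto f_t/f_\theta$ has uniformly bounded derivatives of each order in $L^q(P_\theta)$, where $q=2\lceil\beta\rceil$. Taylor's theorem bounds the first term of (2), and $(y-2)_+\le|y-1|^q$ bounds the second. Away from $\theta$, both terms are bounded because $D_\theta(v)\le\int|v|\,d\nu$.

Use as summaries the averages over loci of $\sum_i a_i^2$ and $-\sum_i\log a_i$, with the second quantity capped at a fixed level. Suppose that $Z(\epsilon_0)$ is at least a fixed negative power of $n$. By Theorem 1 with $p=\beta=2$, the rejection algorithm with the grid design has vanishing error whenever
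$$m\gg\sqrt n\,(\log n)^{3/2}.$$
This holds for all $\epsilon\ge\epsilon_0$ outside a set of measure $O(\log n/n)$. Rejection ABC needs $1/Z$ data sets on average for one acceptance.

### 4.2 Example 2: The number of distinct alleles

Let $P_\theta=(1-\theta)\delta_0+\theta\,{\rm Unif}(0,1)$, with a uniform prior. An observation is either the ancestral allele $0$ or a new mutant allele. Let $\mathbf s$ be the number of distinct nonzero values divided by $n$, which is a sufficient statistic. Take $\epsilon=0.05$ and observed data generated at $\theta=0.3$, so that $\mathbf s_o\to0.3$.

The model is smooth of order $1/2$ and satisfies condition (ii) of Theorem 3, with $\mu(\theta)=\theta$. Both $\Pi$ and $\hat\Pi$ converge to the uniform law on $(0.25,0.35)$.

The 2013 sampler instead selects the data set $\tilde{\mathbf x}$ at the nearest table parameter $\tilde\theta$. It draws Dirichlet$(1,\dots,1)$ weights and resamples $n$ entries with those weights. The multiplicities $(N_1,\dots,N_n)$ are uniform over the nonnegative integer vectors with sum $n$, so
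$$\Pr(N_1=0)=\frac{n-1}{2n-1}\to\frac12,\qquad \Pr(N_1=N_2=0)=\frac{(n-1)(n-2)}{(2n-1)(2n-2)}\to\frac14 .$$
The resampled summary is almost surely $n^{-1}\sum_j\mathbf 1\{\tilde x_j\ne0,\ N_j>0\}$. Given $\tilde\theta$, it has mean $\tilde\theta/2+o(1)$ and variance $o(1)$, uniformly in $\tilde\theta$. Also, $\tilde\theta\to\theta$ in probability as $m\to\infty$.

The likelihood of this sampler therefore converges in mean to $\mathbf 1\{|\theta/2-0.3|<0.05\}$ for almost every $\theta$. However $n$ and $m$ tend to infinity, its posterior converges to the uniform law on $(0.5,0.7)$, which is disjoint from the ABC limit.

The proof in the 2013 paper exchanges the Dirichlet integral with a product over observations, although these observations are only conditionally independent. For the averages in condition (i), the dependence multiplies the variance by $EN_1^2=(3n-1)/(n+1)$, which is harmless in the limit considered in Theorem 3. For the number of distinct alleles, it changes the limit of the summary itself.

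## 5 Discussion

The worst-case cost of recovering an ABC posterior is determined by the sample size, the dimension and smoothness of the model, and the acceptance rate and leverage of the rule. Equation (5) gives this cost up to constants. For $\beta\le2$, a simple resampling algorithm is optimal among all procedures. For smoother models, every substitution method still needs $m\gg n^{p/4}$, whereas signed weights need fewer simulations.

The lower bounds are worst-case statements, and additional structure can make a particular problem easier. The upper bounds assume independent observations and do not count the cost of resampling. Two questions remain open for $\beta>2$: the exact rate for substitution methods above their threshold, and whether the rate of Theorem 1 can be attained in polynomial time.

## Appendix 1: Proof of Theorem 1(a)

Fix a probability law $P$ on $\mathcal X$, and numbers $r\ge8$ and $\lambda\ge1$. For a bounded measurable function $g$ of finitely many observations, define the norm
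$$N(g)=\sup_{S,\,x_S}r^{-\min(|S|,\lambda)}\int|g(x_S,y)|\,P^{S^c}(dy).$$
Let $E_j$ integrate out coordinate $j$, and let $\Delta_j=I-E_j$. Subscripts $S$ denote products of these operators. The definition gives
$$\|g\|_1\le N(g),\qquad \sup|g|\le r^\lambda N(g),\qquad N(g(x_S,\cdot))\le r^{|S|}N(g).$$
Since $(\Delta_Sg)(x_S,\cdot)$ is a signed sum of $2^{|S|}$ averages of restrictions of $g$,
$$N\big((\Delta_Sg)(x_S,\cdot)\big)\le(2r)^{|S|}N(g).\tag{6}$$
The Hoeffding decomposition is $g=\sum_dg_d$, where $g_d=\sum_{|S|=d}\Delta_SE_{S^c}g$. The terms $\Delta_SE_{S^c}g$ are mutually orthogonal.

**Lemma 1.** *For every $d\ge0$, $\ \|g_d\|_2\le(14\sqrt{r\lambda})^dN(g)$.*

This is a variant of Theorem 1.5 of Keller et al. (2023), and the proof follows their strategy of tensorization and bounds on derivatives. For an indicator of mean $a$ whose restrictions have means at most $r^{|S|}a$, they obtain $\|g_d\|_2^2\le a^2(Cr^2\log(1/a)/d)^d$ when $d\le\frac14\log(1/a)$. Matching our lower bound requires $r/\log r$ in place of $r^2$, but does not require the factor $d^{-d}$.

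*Proof.* Put $A=r\lambda$ and $q=\lambda\log r>2$.

*One coordinate.* For vectors $a,y$ in a real Hilbert space with $\|a\|=1$, we claim that
$$\|a+y\|^q\le1+q\langle a,y\rangle+\tfrac q2A\|y\|^2+(5\lambda\|y\|)^q .$$
If $\|y\|\le1/(2\lambda)$, the second derivative of $u\mapsto\|a+uy\|^q$ on $[0,1]$ is at most
$$q^2(1+\tfrac1{2\lambda})^q\|y\|^2\le q^2\sqrt r\,\|y\|^2\le qA\|y\|^2,$$
because $\log r\le\sqrt r$. Taylor's theorem then gives the claim. If $\|y\|>1/(2\lambda)$, then
$$\|a+y\|^q+q\|y\|\le2(1+\|y\|)^q\le2(3\lambda\|y\|)^q\le(5\lambda\|y\|)^q,$$
and the claim again follows.

Take expectations, use $1+\frac q2x\le(1+x)^{q/2}$, and rescale. For any $a$ and any bounded mean-zero random vector $Y$, this yields
$$E\|a+Y\|^q\le(\|a\|^2+A\,E\|Y\|^2)^{q/2}+(5\lambda)^qE\|Y\|^q .$$
The case $a=0$ is immediate. With $K_j=E_j+\sqrt A\,\Delta_j$, the inequality says that a Hilbert-valued function $F$ satisfies
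$$E_j\|F\|^q\le(E_j\|K_jF\|^2)^{q/2}+(5\lambda)^qE_j\|\Delta_jF\|^q .$$

*All coordinates.* Apply the last inequality to $g_d$ in each coordinate in turn. Whenever the first term is chosen, absorb that coordinate into the Hilbert space as an $L^2(P)$ factor. We obtain
$$\|g_d\|_q^q\le\sum_SE\,Y_S^q,\qquad Y_S(x_S)=(5\lambda)^{|S|}\big\|(K_{S^c}\Delta_Sg_d)(x_S,\cdot)\big\|_2 .$$
Terms with $|S|>d$ vanish. Otherwise $(\Delta_Sg_d)(x_S,\cdot)$ is the part of level $d-|S|$ of $(\Delta_Sg)(x_S,\cdot)$, and $K_{S^c}$ multiplies it by $A^{(d-|S|)/2}$. Write $\sigma=\|g_d\|_2$. By orthogonality and the binomial theorem,
$$\sum_SE\,Y_S^2=(A+25\lambda^2)^d\sigma^2 .$$

*Induction on $d$.* Normalize $N(g)=1$. The case $d=0$ holds because $\|g\|_1\le1$. Let $d\ge1$, assume the lemma at lower levels for all functions, and suppose that $\sigma>(14\sqrt A)^d$. For $|S|=j\ge1$, the induction hypothesis and (6) give
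$$Y_S\le(5\lambda)^jA^{(d-j)/2}(2r)^j(14\sqrt A)^{d-j}\le(14A)^d\le A^{d/2}\sigma .$$
Also $Y_\emptyset=A^{d/2}\sigma$. Thus $Y_S^q\le(A^{d/2}\sigma)^{q-2}Y_S^2$ for all $S$, and
$$\|g_d\|_q\le A^{d/2}\sigma\,(1+25\lambda/r)^{d/q}\le A^{d/2}\sigma\,e^{25d/(r\log r)}\le(5\sqrt A)^d\sigma .$$
On the other hand, $\|g\|_{q/(q-1)}\le\|g\|_1^{1-1/q}(\sup|g|)^{1/q}\le r^{\lambda/q}=e$. Hölder's inequality now gives $\sigma^2=\langle g,g_d\rangle\le e(5\sqrt A)^d\sigma$. Since $5e<14$, this is a contradiction. ∎

The next lemma controls the two approximations together. It allows signed weights, and it allows the laws in the table to be partly singular with respect to $P_\theta$.

**Lemma 2.** *Fix $\theta$ and the design. Suppose that the weights vanish unless $|\theta_i-\theta|\le b$, and that $\sum_iw_iT(\theta_i)=T(\theta)$ for all polynomials $T$ of degree at most $\ell$. Put*
$$\eta=Hb^\beta\sum_i|w_i|,\qquad\tau^2=\sum_iw_i^2+n\eta^2,\qquad u=\tau\sqrt{r\lambda}.$$
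*If $u\le1/84$, then $E|\hat L(\theta)-L(\theta)|\le169\,u\,N(h)$, where $N$ is defined using $P=P_\theta$.*

*Proof.* Write $f=f_\theta$, $f_i=f_{\theta_i}$, $P_i=P_{\theta_i}$, and $v=\sum_iw_if_i-f$. With $T$ from (2) for $\beta'=\beta$, we have $v=\sum_iw_i(f_i-T(\theta_i))$. The functional $D_\theta$ is even and convex, and $D_\theta(tv)\le t^2D_\theta(v)$ for $t\ge1$. Since $\sum|w_i|\ge\sum w_i=1$, it follows that $D_\theta(v)\le\eta^2$.

Let $\Omega_0=\{|v|\le f\}$ and $\Omega_i=\{f_i\le4f\}$. Outside $\Omega_i$ we have $f_i\le2(f_i-2f)$. Therefore
$$\int_{\Omega_0}\frac{v^2}f\,d\nu\le2\eta^2,\qquad\int_{\Omega_0^c}|v|\,d\nu\le2\eta^2,\qquad\sum_i|w_i|P_i(\Omega_i^c)\le2\eta^2 .\tag{7}$$

*Splitting one factor.* Write the $j$th factor of (4) as a sum $R_j+V_j$ of random signed measures. For a bounded function $g$ on $\mathcal X$, with $\bar g=g-Pg$, these are given by
$$R_jg=Pg+\int_{\Omega_0}v\bar g\,d\nu+\sum_iw_i(\delta_{x_{ij}}-P_i)(\mathbf 1_{\Omega_i}\bar g),$$
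$$V_jg=\int_{\Omega_0^c}v\bar g\,d\nu+\sum_iw_i(\delta_{x_{ij}}-P_i)(\mathbf 1_{\Omega_i^c}\bar g).$$
The pairs $(R_j,V_j)$ are independent over $j$. By (7), the total mass of $|V_j|$ has expectation at most $2(2\eta^2+4\eta^2)=12\eta^2$.

*The factors $R_j$.* The second term of $R_jg$ is at most $\sqrt2\,\eta\|\bar g\|_2$ in absolute value. The third has mean zero and variance at most $4\sum w_i^2\|\bar g\|_2^2$. Put $z=1/(3\tau)$ and $R_j'g=Pg+zR_j\bar g$. By Cauchy–Schwarz,
$$E(R_j'g)^2\le(1+4z^2\eta^2)\big((Pg)^2+\tfrac12\|\bar g\|_2^2\big)+\tfrac49\|\bar g\|_2^2\le\Big(1+\frac4{9n}\Big)\|g\|_2^2 .$$
Thus $R_j'$ is a bounded operator from $L^2(P)$ to the square-integrable functions of $(x_{ij})_{i\le m}$. Operator norms multiply under Hilbert tensor products, so a product of at most $n$ of these operators has norm at most $e^{2/9}<2$. On bounded functions, the tensor product agrees with integration against the product measure. This is clear for product functions and extends by the monotone class theorem.

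Now let $g$ be a bounded function of the coordinates in a set $I$, and let $R_I=\bigotimes_{j\in I}R_j$. Since $R_j1=1$, we have $R_Ig_d=z^{-d}R_I'g_d$. Lemma 1 gives
$$E|R_Ig-P^Ig|\le2N(g)\sum_{d\ge1}(42u)^d\le168\,u\,N(g).\tag{8}$$
In particular, $E|R_Ig|\le3N(g)$.

*The factors $V_j$.* Expand $\hat L(\theta)=\sum_S(V_S\otimes R_{S^c})h$. For $S\ne\emptyset$, condition on the table entries $x_{ij}$ with $j\in S$, and apply the last bound to $h(x_S,\cdot)$. This gives
$$E|(V_S\otimes R_{S^c})h|\le3(12r\eta^2)^{|S|}N(h).$$
Since $nr\eta^2\le u^2$, these terms sum to at most $3(e^{12u^2}-1)N(h)\le72u^2N(h)\le uN(h)$. Adding (8) for $S=\emptyset$ proves the lemma. ∎

**Completion of the proof.** On usable cubes, both designs reproduce polynomials of degree at most $\ell$. Both also satisfy
$$\sum|w_i|\le C,\qquad\sum w_i^2\le C/k,\qquad\Pr(\text{a given cube is not usable})\le C/k .$$
For the grid design, this is immediate. For the prior design, the eigenvalues of $EG$ lie in $[ck,Ck]$ and each entry of $G$ has variance at most $Ck$, so Chebyshev's inequality gives the probability bound. On a usable cube, $|w_i|\le C/k$. The number of data sets in the cube is the entry of $G$ for the constant monomial, which is at most $Ck$.

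Next, $N(h)\le\gamma_r(\theta)+\alpha$. Indeed, $N(h)=\gamma_r(\theta)$ if $\lambda=n$. Otherwise, the terms with $|S|>\lambda$ are at most $r^{-\lambda}=\alpha$. Hence $\int N(h)\,d\pi\le3Z$.

Finally, the triangle inequality applied to the normalized densities gives
$$d_{\rm TV}(\hat\Pi,\Pi)\le Z^{-1}\int|\hat L_+-L|\,d\pi\le Z^{-1}\int|\hat L-L|\,d\pi .\tag{9}$$
This remains true when $\hat L_+\pi$ vanishes. Apply Lemma 2 conditionally on the design, and note that unusable cubes contribute at most $C/k$ to the expectation of (9). For every $b$, we obtain
$$E\,d_{\rm TV}(\hat\Pi,\Pi)\le C\sqrt{r\lambda\Big(\frac1{mb^p}+nb^{2\beta}\Big)} .\tag{10}$$
If the square root is too large for Lemma 2 to apply, (10) holds because $d_{\rm TV}\le1$. The stated choice of $b$ proves part (a). ∎

## Appendix 2: Proof of Theorem 1(b)

We use Assouad's method (see Tsybakov, 2009). Let $\kappa=\lfloor\lambda\rfloor\ge\lambda/2$ and $a_0=2\kappa/(rn)$. On $\mathcal X=\{0,1\}$, take $h=\mathbf 1\{\sum_jx_j=\kappa\}$. This is rule (1) for the sample mean, with $\epsilon=1/n$.

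Let $P_\theta$ be Bernoulli with success probability $a=a_0(1+g(\theta))$, where $0\le g\le1/\kappa$. Then $a_0\le a\le2a_0\le\kappa/(2n)\le1/2$.

*Acceptance rate and leverage.* Write $L(\theta)=F(g(\theta))$. Differentiating the binomial probability gives
$$(\log F)'(g)=\frac{\kappa-na}{(1+g)(1-a)}\in[\kappa/4,\kappa].\tag{11}$$
Hence $F(0)\le L\le eF(0)$. Using $\binom n\kappa\ge(n/\kappa)^\kappa$ and $1-a_0\ge4^{-a_0}$,
$$F(0)\ge(2/r)^\kappa4^{-2\kappa/r}\ge r^{-\kappa}\ge\alpha .$$
If $x_S$ contains $j$ ones, its probability given acceptance is at most $(\kappa/n)^j$. By Bayes' formula,
$$\frac{L(\theta\mid x_S)}{L(\theta)}\le\frac{(\kappa/n)^j}{a^j(1-a)^{|S|-j}}\le(r/2)^j2^{|S|-j}\le r^{|S|}.$$
Thus $\gamma_r=L$, and the leverage is at most $r$.

*The models.* Take $b$ as in part (a). Fix infinitely differentiable functions $\phi_0,\phi_1$ with values in $[0,1]$ and disjoint compact supports in $(0,1)^p$, each equal to one on a set of positive volume. Assign a bit $\omega_B$ to each cube $B$. On $B$, let $g_\omega$ be $\zeta$ times the rescaled copy of $\phi_{\omega_B}$, where
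$$\zeta=\min\{1/\kappa,\ c_1b^\beta/\sqrt{a_0}\}.$$

For $j\le\lceil\beta\rceil$, the derivatives of $g_\omega$ of order $j$ are bounded by $C\zeta b^{-j}$. For $\beta'\le\beta$, the remainder of its Taylor polynomial of degree $\lceil\beta'\rceil-1$ is therefore at most $C\zeta(|t-\theta|/b)^{\beta'}$. The first term of (2) is then at most $Ca_0\zeta^2b^{-2\beta}|t-\theta|^{2\beta'}$. The second term vanishes because $f_t\le2f_\theta$. For a sufficiently small $c_1\le1/2$, all these problems belong to $\mathcal C_n(\alpha,r)$.

*Separation.* Let $\omega'$ differ from $\omega$ only at $B$. By symmetry, assume $Z_\omega\le Z_{\omega'}$. On a subset of $B$ of volume at least $cb^p$, we have $g_\omega=\zeta$ and $g_{\omega'}=0$. By (11), the posterior densities relative to $\pi$ differ there by at least
$$\frac{F(\zeta)-F(0)}{Z_{\omega'}}\ge\frac{\kappa\zeta}{4e}.$$
Hence $|\Pi_\omega-\Pi_{\omega'}|(B)\ge c\kappa\zeta b^p$.

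*Indistinguishability.* Let $\mathbb P_\omega$ be the law of the full run of the procedure, and let $n_B$ count the observations that it simulates in $B$. The Kullback–Leibler divergence between Bernoulli laws is at most $(a-a')^2/(a'(1-a'))$. The chain rule thus gives
$${\rm KL}(\mathbb P_\omega,\mathbb P_{\omega'})\le2a_0\zeta^2\,E_\omega n_B .$$
Since $\sum_Bn_B\le nm$, the average of this bound over $\omega$ and $B$ is at most $2c_1^2b^{2\beta+p}nm\le2c_1^2$. By the inequalities of Pinsker and Jensen, the average of $d_{\rm TV}(\mathbb P_\omega,\mathbb P_{\omega'})$ is at most $1/2$.

For each pair, the triangle inequality gives
$$E_\omega|\tilde\Pi-\Pi_\omega|(B)+E_{\omega'}|\tilde\Pi-\Pi_{\omega'}|(B)\ge c\kappa\zeta b^p\big(1-d_{\rm TV}(\mathbb P_\omega,\mathbb P_{\omega'})\big).$$
Sum over the $b^{-p}$ cubes and average over $\omega$. For some $\omega$, the expected error is at least
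$$c\kappa\zeta=c\min\{1,\ c_1b^\beta\sqrt{nr\kappa/2}\}.$$
This is at least a constant multiple of $\mathcal R$. ∎

## Appendix 3: Proof of Theorem 2

For sufficiency, apply Theorem 1(a) with smoothness $\min(\beta,2)$ and the grid design. Under the stated growth condition, $k\to\infty$ and the error bound tends to zero. The weights are nonnegative, so (4) is eventually a substitution method. For $\beta\le2$, necessity follows from Theorem 1(b).

Let $\beta>2$. Suppose that the error of some substitution method tends to zero uniformly, although $m\le Kn^{p/4}$ along a subsequence, for a constant $K$. We derive a contradiction. The argument combines the curvature obstruction for positive approximation operators (Korovkin, 1960) with a hidden support, a device used in sample amplification (Axelrod et al., 2020).

*A curved model with hidden labels.* Let $F(t)=(t,\|t\|^2)\in\mathbb R^{p+1}$. A label is a pair $(j,\sigma)\in\{1,\dots,p+1\}\times\{-1,1\}$, with probability
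$$\rho_t(j,\sigma)=\frac{1+c_2\sigma F_j(t)}{2p+2}.$$
Attach to the label the vector $(U,V)=(p+1)c_2^{-1}\sigma e_j\in\mathbb R^p\times\mathbb R$, where $e_j$ is the $j$th unit vector. Under $\rho_t$, we have $EU=t$ and $EV=\|t\|^2$.

Choose integers $M$ with $M/(nm)^2\to\infty$, and let $\mathcal X=\{1,\dots,M^2\}$. Let $\xi$ be a uniformly random injection from $\{\text{labels}\}\times\{1,\dots,M\}$ into $\mathcal X$. To draw from $P_t$, draw a label from $\rho_t$ and an independent uniform index, and report their image under $\xi$. The probabilities $\rho_t$ are quadratic in $t$, and they are close to uniform when $c_2$ is small. For a small fixed $c_2$, this model is therefore $(\beta,H)$-smooth for every $\xi$.

Call a data set *valid* if it consists of $n$ distinct points in the range of $\xi$. Its labels then determine averages $\bar U,\bar V$ and the statistic $W=\sqrt n(\bar V-\|\bar U\|^2)$.

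Suppose that the labels are independent with laws $\rho_{t_1},\dots,\rho_{t_n}$. Let $\bar t$ be the average of the $t_j$, and let $v=n^{-1}\sum_j\|t_j-\bar t\|^2$. Then
$$W=\sqrt n\,v+\sqrt n\,\{\bar V-E\bar V-2\bar t\cdot(\bar U-\bar t)\}-\sqrt n\,\|\bar U-\bar t\|^2 .$$
Here $E\|\bar U-\bar t\|^2\le C/n$. The middle term is a normalized sum of bounded independent variables whose variances are bounded below. By the Berry–Esseen theorem, uniformly in $t_1,\dots,t_n$,
$$E\,{\rm sign}(W)=2\Phi(\sqrt n\,v/s)-1+o(1),\tag{12}$$
where $\Phi$ is the standard normal distribution function and $s\in[c,C]$ is the standard deviation of the middle term.

*Two acceptance rules.* Partition $\Theta$ into cubes of side $b=1/\lceil An^{1/4}\rceil$. Call a cube *isolated* if neither it nor any adjacent cube contains a design point. At most $3^pm$ cubes are not isolated. Choose the constant $A$, depending on $K$, so that the isolated cubes always have prior mass at least $1/2$.

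Let $\omega$ equal an independent random sign on each cube, and zero outside $\Theta$. For $g=1$ and for $g={\rm sign}(W)$, define
$$h_g=\tfrac12+\tfrac14\,g\,\omega(\bar U)$$
on valid data sets, and $h_g=1/2$ on the others. Both rules take values in $[1/4,3/4]$. They thus have $Z\ge1/4$ and leverage at most $3$, so they belong to the class.

For $\theta\sim\pi$, a data set from $P^n_\theta$ is valid and has $\bar U$ in the cube of $\theta$ with probability tending to one, because $b\sqrt n\to\infty$. By this fact and (12) with $v=0$, the two ABC likelihoods differ by $o(1)$ in $L^1(\pi)$ from $1/2+\omega/4$ and $1/2$, respectively. Also, $\int\omega\,d\pi\to0$ in probability. Hence, in probability,
$$\int\omega\,d\Pi\to\tfrac12\quad\text{for }g=1,\qquad\int\omega\,d\Pi\to0\quad\text{for }g={\rm sign}(W).\tag{13}$$
By assumption, the posteriors $\hat\Pi$ of the substitution method have the same limits.

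Run the method, and draw $\theta\sim\pi$ and $\mathbf x^*\sim Q_\theta$. The method does not use the rule, so these variables are independent of $\omega$. Let $\mathcal E$ be the event that $\mathbf x^*$ is valid and that its $\bar U$ lies in the cube of $\theta$. Write $\hat Z$ for the acceptance rate under $Q$. Averaging over $\omega$ gives $E\hat Z=1/2$ and
$$E\Big[\hat Z\int\omega\,d\hat\Pi\Big]=E[\omega(\theta)h_g(\mathbf x^*)]=\tfrac14E[g\,\mathbf 1_{\mathcal E}].$$
Together with (13), this implies
$$\Pr(\mathcal E)\to1,\qquad E[{\rm sign}(W)\mathbf 1_{\mathcal E}]\to0 .\tag{14}$$

*The contradiction.* Modify the simulator so that it draws its indices from $\{1,\dots,M\}$ without replacement. This changes probabilities by at most $(nm)^2/M=o(1)$, so (14) still holds. After averaging over $\xi$, each output is now uniform among the unused points of $\mathcal X$, whatever the labels. Conditionally on the design, the outputs, $\theta$, and $\mathbf x^*$, the labels of the table entries are therefore independent with their original laws.

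The probability that $\mathbf x^*$ contains a point in the range of $\xi$ that is absent from the table is at most $n(2p+2)M/(M^2-nm)=o(1)$. By (14), with probability tending to one, $\mathbf x^*$ consists of $n$ distinct table entries. Equation (12) then applies conditionally, with $t_j$ the design point from which the $j$th entry came.

With probability at least $1/2-o(1)$, the cube of $\theta$ is isolated, $\mathcal E$ holds, and $\|\bar U-\bar t\|\le b/2$. Every design point is then at distance at least $b/2$ from $\bar t$, so
$$\sqrt n\,v\ge\sqrt n\,b^2/4\to1/(4A^2).$$
The leading term $2\Phi(\sqrt n\,v/s)-1$ in (12) is always nonnegative, and it is bounded away from zero on this event. Hence $\liminf E[{\rm sign}(W)\mathbf 1_{\mathcal E}]>0$, contradicting (14). ∎

## Appendix 4: Proof of Theorem 3

It suffices to consider sequences with $m\to\infty$ along which $n$ is constant or tends to infinity. If $n$ is constant, apply (10) with smoothness $\min(\beta,1)$, $\alpha=\min(Z,1/8)$, and $r=1/\alpha$.

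Let $n\to\infty$, and fix $\theta$ with $\|\mu(\theta)-\mathbf s_\infty\|\ne\epsilon$. Its cube is usable with probability tending to one. Given the design, and averaging over the table, a recombined data set is an independent sample from $\bar P=\sum_iw_iP_{\theta_i}$. By (3), $d_{\rm TV}(\bar P,P_\theta)\to0$ uniformly over usable designs.

In case (i), Cauchy–Schwarz gives $\int\varphi\,d\bar P\to\mu(\theta)$, and the sample average has variance $O(1/n)$. In case (ii), couple each observation maximally with a draw from $P_\theta$. The two summaries then differ in expected norm by at most $a\,d_{\rm TV}(\bar P,P_\theta)$. In either case, the recombined summary converges in probability to $\mu(\theta)$.

Let $I(\theta)=\mathbf 1\{\|\mu(\theta)-\mathbf s_\infty\|<\epsilon\}$. We have shown that $E\hat L(\theta)\to I(\theta)$, and $L(\theta)\to I(\theta)$ by the definition of $\mu$. Since $0\le\hat L\le1$ and $I\in\{0,1\}$, it follows that $E|\hat L(\theta)-L(\theta)|\to0$. Dominated convergence gives $E\int|\hat L-L|\,d\pi\to0$ and $Z\to\int I\,d\pi>0$. Inequality (9) completes the proof. ∎
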